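\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rno}{\R^{n_r \times n_c}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Vt}{\tilde{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\oneb}{\mathbf{1}}
\newcommand{\nmeu}[1]{\Vert #1 \Vert_2}
\newcommand{\nmF}[1]{\Vert #1 \Vert_F}
\newcommand{\nmN}[1]{\Vert #1 \Vert_N}
\newcommand{\nmS}[1]{\Vert #1 \Vert_S}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}
\newcommand{\IPF}[2]{\langle #1 , #2 \rangle_F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Matrix Completion on Biregular Graphs: \\
A Short Proof of Exact and Stable Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper we consider the recovery of a low-rank matrix from those of
its elements that lie on the edges of a fixed biregular graph,
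such as a Ramanujan bigraph.
Burnwal and Vidyasagar gave a condition under which nuclear norm
minimization recovers the matrix exactly from noise-free measurements,
and stably from noisy ones.
Their proof analyzes an approximate dual certificate through eight lemmas.
We give a proof that consists of one elementary lemma and three short steps.
The main step is to solve, one column at a time, the equations which say that
a perturbation vanishes on the sample set.
The argument also yields a stronger theorem:
it needs a weaker incoherence assumption and a smaller fraction of
measured elements, and it gives a smaller error bound.
\end{abstract}

\section{Introduction}\label{sec:Intro}

\subsection{General Statement}

A matrix of low rank can often be reconstructed from some of its elements
by solving a convex program.
Most guarantees of this kind assume that the elements are chosen at random,
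and they hold only with high probability.
When the sample set is the edge set of a graph with a large spectral gap,
a deterministic guarantee is possible.
The subject of this paper is the guarantee of Burnwal and Vidyasagar
\cite[Theorem 7]{BV20}, and our purpose is to simplify its proof.

\subsection{Problem Definition}

Let $X \in \Rno$ have rank at most $r$, where $r \geq 1$ and
$n_r \leq n_c$.
Write $[n] = \{ 1 , \ldots , n \}$, let $\Omega \subseteq [n_r] \times [n_c]$
be the \textbf{sample set}, and let $E_\Omega$ be the matrix that equals
one on $\Omega$ and zero elsewhere.
The symbol $\circ$ denotes the Hadamard (elementwise) product.
The spectral, Frobenius and nuclear norms are denoted by $\nmS{\cdot}$,
$\nmF{\cdot}$ and $\nmN{\cdot}$.
The $i$-th row of a matrix $A$, \textit{written as a column vector},
is denoted by $A^i$.

We observe $E_\Omega \circ (X + \W)$, where the noise $\W$ is arbitrary
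except that $\nmF{\W} \leq \epsilon$.
The estimate $\Xh$ is any solution of
\begin{equation}\label{eq:prog}
\min_{Y \in \Rno} \nmN{Y} \quad \mbox{s.t.} \quad
\nmF{E_\Omega \circ (Y - X - \W)} \leq \epsilon .
\end{equation}
Recovery is \textbf{stable} if $\nmF{\Xh - X}$ is at most a constant
times $\epsilon$.
For $\epsilon = 0$, such a bound says that $X$ is the only solution
of \eqref{eq:prog}, which is \textbf{exact} recovery.

\subsection{Contributions of the Present Paper}

Let $X = U \Gamma V^\top$ be a singular value decomposition (SVD).
The proof in \cite{BV20} uses a multiple of $E_\Omega \circ (UV^\top)$ as an
approximate dual certificate.
It derives a pair of coupled bounds for the sampling operator on the tangent
space at $X$.
These give an approximate isometry property and a bound on the tangential
error of the certificate.
The normal component of the certificate is bounded separately, and a general
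lemma then turns the three estimates into an error bound.

We work directly with a matrix $H$ that vanishes on $\Omega$.
Each column of $H$ satisfies a linear system of size at most $r$, which
expresses its component in the range of $U$ in terms of its remaining
component.
Solving these systems gives at once
\[
| \IPF{UV^\top}{H} | \leq \rho \, \nmN{(I - UU^\top) H}
\]
with an explicit $\rho < 1$.
This inequality replaces both estimates on the certificate.
The approximate isometry property is not needed either.
A lower bound is enough, and it comes from expanding a square.

Two formulas are misprinted in the statement of \cite[Theorem 7]{BV20}.
We use the theorem in the form in which it is proved and applied in
\cite{BV20}; the details are in the Appendix.
Our result implies it for the whole range of its parameters, with no loss in
any constant.

\section{Literature Review}\label{sec:Review}

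No result quoted in this section is used in our proof, apart from the
elementary facts in Section \ref{ssec:graph}.

\subsection{Probabilistic Sampling}

Exact completion from random samples by nuclear norm minimization was
established by Cand\`es and Recht \cite{CR09}, and a shorter analysis is
given in \cite{Recht11}.
The recent paper \cite{Yan26} obtains the optimal order for the number of
samples.
Stable recovery using \eqref{eq:prog} is due to Cand\`es and Plan
\cite{CP10}.
From this literature we borrow two standard devices:
the subgradient inequality for the nuclear norm \cite{CR09,Recht11},
and the splitting of the error into its sampled and unsampled parts
\cite{CP10}.
The general principle that linear growth of the objective implies stable
recovery is studied in \cite{FNT21}.

\subsection{Basic Concepts from Graph Theory}\label{ssec:graph}

We regard $E_\Omega$ as the biadjacency matrix of a bipartite graph, and
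assume throughout that the graph is \textbf{$(d_r,d_c)$-biregular}.
Thus each row of $E_\Omega$ has $d_r \geq 1$ ones and each column has
$d_c$ ones.
The fraction of elements measured is
\[
\alpha := \frac{d_r}{n_c} = \frac{d_c}{n_r} .
\]
Let $\sigma_1 \geq \sigma_2$ be the two largest singular values of $E_\Omega$.
Then $\sigma_1 = \sqrt{d_r d_c} = \alpha \sqrt{n_r n_c}$, and the
corresponding singular vectors can be taken to be constant.
So the leading term in an SVD of $E_\Omega$ is
$\alpha \oneb_{n_r \times n_c}$, where $\oneb_{n_r \times n_c}$ is the matrix
of all ones.
Removing this term shows that
\begin{equation}\label{eq:M}
M := \frac{1}{\alpha} E_\Omega - \oneb_{n_r \times n_c}
\quad \mbox{satisfies} \quad \nmS{M} = \frac{\sigma_2}{\alpha} .
\end{equation}
The graph is a \textbf{Ramanujan bigraph} if
$\sigma_2 \leq \sqrt{d_r - 1} + \sqrt{d_c - 1}$.
Such graphs are the main examples, but the theorems below apply to every
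biregular graph.

\subsection{Deterministic Sampling}\label{ssec:det}

Sampling along the edges of an expander was used in \cite{HSS14} for
approximate completion.
Bhojanapalli and Jain \cite{BJ14} proposed it for exact completion, and
introduced the following assumptions.
Here and below $X = U \Gamma V^\top$, where $U$ and $V$ have at most $r$
columns, these columns are orthonormal, and $\Gamma$ is diagonal and
nonnegative.

\begin{enumerate}
\item[(A1).] For all $i \in [n_r]$ and $j \in [n_c]$,
\[
\nmeu{U^i} \leq a := \sqrt{\mu_0 r / n_r} , \qquad
\nmeu{V^j} \leq b := \sqrt{\mu_0 r / n_c} .
\]
\item[(A2).] For all $S \subseteq [n_r]$ with $|S| = d_c$, and all
$T \subseteq [n_c]$ with $|T| = d_r$,
\[
\Big\Vert \frac{1}{\alpha} \sum_{i \in S} U^i (U^i)^\top - I \Big\Vert_S
\leq \theta , \qquad
\Big\Vert \frac{1}{\alpha} \sum_{j \in T} V^j (V^j)^\top - I \Big\Vert_S
\leq \theta .
\]
\end{enumerate}
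Define
\begin{equation}\label{eq:phi}
\phi := \frac{\sigma_2}{\sigma_1} \mu_0 r = ab \, \nmS{M} , \qquad
\kappa := \alpha ( 1 - \theta - \phi ) .
\end{equation}

Burnwal and Vidyasagar found a gap in the proof of exact recovery in
\cite{BJ14}, and established the following result.

\begin{theorem}\label{thm:BV}
(See \cite[Theorem 7]{BV20} and the Appendix below.)
Suppose that (A1) and (A2) hold, that $\theta + \phi < 1$, and that
\begin{equation}\label{eq:BVcond}
\alpha > \frac{r ( \theta^2 + \phi^2 )}{( 1 - \theta - \phi )( 1 - \phi )^2} .
\end{equation}
Define
\begin{equation}\label{eq:BVconst}
c := 1 - \phi - \sqrt{ \frac{r ( \theta^2 + \phi^2 )}{\kappa} } , \qquad
\gamma := 2 \left[ 1 + \frac{n_r}{c^2}
\left( 1 + \frac{1}{\kappa} \right) \right]^{1/2} ,
\end{equation}
so that \eqref{eq:BVcond} is equivalent to $c > 0$.
Then $\nmF{\Xh - X} \leq ( \gamma + \delta ) \epsilon$ for every solution
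$\Xh$ of \eqref{eq:prog} and every $\delta > 0$.
\end{theorem}

Lee, Mazumder, Song and Honorio \cite{LMSH23} extend this result to irregular
graphs.
For rectangular matrices their condition has the same form, $c > 0$.
Nonconvex algorithms are analyzed under (A1) and (A2) in \cite{XLL24}.

Liu, Liu, Yuan and Wang \cite{LLYW18} do not use the spectrum of the graph.
They consider instead the submatrices of $U$ and $V$ selected by the
individual columns and rows of $E_\Omega$.
They obtain exact recovery when the Gram matrices of these submatrices have
all their eigenvalues above $3/4$.
Our main step inverts such Gram matrices.
That operation is also familiar from alternating least squares \cite{JNS13}.

\section{New Results}\label{sec:New}

\subsection{Theorem Statement}

We now state our result and deduce Theorem \ref{thm:BV} from it.
The one preliminary lemma is in Section \ref{sec:Prelim}, and the proof is in
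Section \ref{sec:Proof}.
The notation introduced so far is the \textbf{standing notation}.
For each column $j$ and each row $i$, define
\[
G_j := \frac{1}{\alpha} \sum_{i : (i,j) \in \Omega} U^i (U^i)^\top , \qquad
F_i := \frac{1}{\alpha} \sum_{j : (i,j) \in \Omega} V^j (V^j)^\top .
\]
We need only the following consequence of (A2).

\begin{enumerate}
\item[(A2$'$).] Every eigenvalue of every $G_j$ and every $F_i$ is at least
$1 - \theta$, where $\theta \geq 0$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that (A1) and (A2$'$) hold, and that $\theta + \phi < 1$.
Define
\begin{equation}\label{eq:lambda}
\rho := \frac{\phi}{1 - \theta} , \qquad
\lambda := ( 1 - \rho ) \sqrt{\kappa} - \rho \sqrt{r ( 1 - \kappa )} .
\end{equation}
If $\lambda > 0$, then every solution $\Xh$ of \eqref{eq:prog} satisfies
\begin{equation}\label{eq:main}
\nmF{\Xh - X} \leq 2 \left[ 1 + \frac{n_r}{\lambda^2} \right]^{1/2} \epsilon .
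\end{equation}
In particular, $X$ is the unique solution when $\epsilon = 0$.
\end{theorem}

\begin{corollary}\label{coro:BV}
Under the hypotheses of Theorem \ref{thm:BV}, every solution $\Xh$ of
\eqref{eq:prog} satisfies $\nmF{\Xh - X} \leq \gamma \epsilon$.
\end{corollary}

\begin{proof}
Schwarz's inequality and the bound $\kappa + r ( 1 - \kappa ) \leq r$ give
\begin{align*}
( 1 - \theta ) \lambda
& = ( 1 - \phi ) \sqrt{\kappa}
- \left( \theta \sqrt{\kappa} + \phi \sqrt{r ( 1 - \kappa )} \right) \\
& \geq ( 1 - \phi ) \sqrt{\kappa} - \sqrt{r ( \theta^2 + \phi^2 )}
= c \sqrt{\kappa} .
\end{align*}
Hence $\lambda \geq c \sqrt{\kappa} > 0$, and the constant in \eqref{eq:main}
is at most $2 [ 1 + n_r / ( c^2 \kappa ) ]^{1/2} < \gamma$.
\end{proof}

Theorem \ref{thm:main} thus improves on Theorem \ref{thm:BV} in three ways.
\begin{enumerate}
\item It uses only the lower eigenvalue bounds in (A2), and only for the
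$n_r + n_c$ neighborhoods in the graph.
\item Its condition $\lambda > 0$ is weaker than \eqref{eq:BVcond}.
\item Its error constant is smaller than $\gamma$.
\end{enumerate}

\subsection{Sample Complexity Analysis}\label{ssec:sample}

With $\tau := 1 - \theta - \phi$, the condition $\lambda > 0$ reads
$\tau^2 \kappa > r \phi^2 ( 1 - \kappa )$, that is,
\begin{equation}\label{eq:newcond}
\alpha > \frac{r \phi^2}{\tau ( \tau^2 + r \phi^2 )} .
\end{equation}
To compare this with \eqref{eq:BVcond}, take the values used in
\cite[Section 3.2]{BV20} for a square matrix and a Ramanujan graph of degree
$d$, namely $r = 2$, $\theta = 0.1$ and $\phi = 6 / \sqrt{d}$.
For $d = 800$ the threshold for $\alpha$ drops from $0.258$ to $0.232$,
and for $d = 500$ it drops from $0.485$ to $0.420$.

The difference is larger when $\phi$ is small.
If $\phi \rightarrow 0$ with $r$ and $\theta$ fixed, the right side of
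\eqref{eq:BVcond} tends to $r \theta^2 / ( 1 - \theta )$, whereas the right
side of \eqref{eq:newcond} tends to zero.

\section{Preliminary Results}\label{sec:Prelim}

The spectral gap enters the proof only through the next lemma.
It is a form of Schur's classical estimate for Hadamard products
\cite{Schur11}.
Related computations appear in \cite[Theorem 4.1]{BJ14} and
\cite[Section 4]{BV20}.

\begin{lemma}\label{lemma:mix}
If $AB^\top$ and $PQ^\top$ belong to $\Rno$, then
\begin{multline*}
| \IPF{M \circ (AB^\top)}{PQ^\top} | \\
\leq \nmS{M}
\Big( \sum_{i} \nmeu{A^i}^2 \nmeu{P^i}^2 \Big)^{1/2}
\Big( \sum_{j} \nmeu{B^j}^2 \nmeu{Q^j}^2 \Big)^{1/2} .
\end{multline*}
\end{lemma}

\begin{proof}
Let $K$ and $L$ be the matrices whose rows are the Kronecker products
$K^i = A^i \otimes P^i$ and $L^j = B^j \otimes Q^j$.
Since $\IP{K^i}{L^j} = \IP{A^i}{B^j} \IP{P^i}{Q^j}$, the left side equals
$| \IPF{K}{ML} |$.
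This is at most $\nmS{M} \nmF{K} \nmF{L}$, which is the right side.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:Proof}

\begin{proof}
Split the error as $\Xh - X = N + H$, where
$N := E_\Omega \circ ( \Xh - X )$, so that $H$ vanishes on $\Omega$.
Define
\[
B := H^\top U , \quad R := H - UB^\top , \quad
C := RV , \quad D := R - CV^\top .
\]
Then $U^\top R$, $U^\top C$, $U^\top D$ and $DV$ are all zero.
Hence the three terms in
\[
H = UB^\top + CV^\top + D
\]
are mutually orthogonal.
Put $Z := UB^\top + CV^\top$, so that
$\nmF{Z}^2 = \nmF{B}^2 + \nmF{C}^2$ and $\nmF{H}^2 = \nmF{Z}^2 + \nmF{D}^2$.

\medskip\noindent
\textbf{Step 1: Expanding a square.}
Since $Z_{ij} = \IP{U^i}{B^j} + \IP{C^i}{V^j}$, we have
\begin{align*}
\frac{1}{\alpha} \nmF{E_\Omega \circ Z}^2
& = \sum_j \IP{B^j}{G_j B^j} + \sum_i \IP{C^i}{F_i C^i}
+ 2 \IPF{M \circ (UB^\top)}{CV^\top} \\
& \geq ( 1 - \theta ) ( \nmF{B}^2 + \nmF{C}^2 ) - 2 \phi \nmF{B} \nmF{C} \\
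& \geq ( 1 - \theta - \phi ) \nmF{Z}^2 .
\end{align*}
In the first line, $E_\Omega / \alpha$ has been replaced by $M$ in the cross
term, which is allowed because $\IPF{UB^\top}{CV^\top} = 0$.
The second line uses (A2$'$) and Lemma \ref{lemma:mix}, whose right side
is here at most $\nmS{M} \cdot a \nmF{C} \cdot b \nmF{B}$.

Thus $\nmF{Z - E_\Omega \circ Z}^2 \leq ( 1 - \kappa ) \nmF{Z}^2$.
Because $H$ vanishes on $\Omega$,
\[
\nmF{Z}^2 = \IPF{Z}{H} = \IPF{Z - E_\Omega \circ Z}{H}
\leq \sqrt{1 - \kappa} \, \nmF{Z} \nmF{H} .
\]
Therefore
\begin{equation}\label{eq:step1}
\nmF{C} \leq \nmF{Z} \leq \sqrt{1 - \kappa} \, \nmF{H} , \qquad
\nmN{D} \geq \nmF{D} \geq \sqrt{\kappa} \, \nmF{H} .
\end{equation}

\medskip\noindent
\textbf{Step 2: Solving for each column.}
Fix $j$.
Whenever $(i,j) \in \Omega$ we have $\IP{U^i}{B^j} + R_{ij} = H_{ij} = 0$.
Multiply by $U^i / \alpha$ and sum over these $i$.
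Since $U^\top R = 0$ means that $\sum_{i \in [n_r]} R_{ij} U^i = 0$,
the result can be written as
\[
G_j B^j = - \sum_{i \in [n_r]} M_{ij} R_{ij} U^i .
\]
Let $\Vt$ be the matrix with rows $\Vt^j := G_j^{-1} V^j$; these have norm at
most $b / ( 1 - \theta )$.
Take the inner product of the last equation with $\Vt^j$, and sum over $j$.
This gives
\[
\IPF{UV^\top}{H} = \sum_j \IP{V^j}{B^j} = - \IPF{M \circ (U \Vt^\top)}{R} .
\]
Using an SVD, write $R = PQ^\top$ with $\nmF{P}^2 = \nmF{Q}^2 = \nmN{R}$.
Then Lemma \ref{lemma:mix} yields
\begin{equation}\label{eq:step2}
| \IPF{UV^\top}{H} | \leq \frac{ab \, \nmS{M}}{1 - \theta} \nmN{R}
= \rho \nmN{R} \leq \rho \left( \sqrt{r} \, \nmF{C} + \nmN{D} \right) ,
\end{equation}
where the last step holds because $R = CV^\top + D$ and $CV^\top$ has rank
at most $r$.

\medskip\noindent
\textbf{Step 3: Comparing nuclear norms.}
Let $D = U_1 \Gamma_1 V_1^\top$ be a reduced SVD, with $U_1 V_1^\top = 0$
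if $D = 0$.
As $U^\top U_1 = 0$ and $V^\top V_1 = 0$, the matrix
$UV^\top + U_1 V_1^\top$ has spectral norm at most one.
So by \eqref{eq:step2} and \eqref{eq:step1},
\begin{align*}
\nmN{X + H} & \geq \IPF{UV^\top + U_1 V_1^\top}{X + H} \\
& = \nmN{X} + \IPF{UV^\top}{H} + \nmN{D} \\
& \geq \nmN{X} + ( 1 - \rho ) \nmN{D} - \rho \sqrt{r} \, \nmF{C} \\
& \geq \nmN{X} + \lambda \nmF{H} .
\end{align*}
Now $X$ is feasible for \eqref{eq:prog} and $\Xh$ is optimal.
Hence $\nmF{N} \leq 2 \epsilon$ and $\nmN{\Xh} \leq \nmN{X}$, so that
\[
\nmN{X + H} = \nmN{\Xh - N} \leq \nmN{\Xh} + \sqrt{n_r} \, \nmF{N}
\leq \nmN{X} + 2 \sqrt{n_r} \, \epsilon .
\]
It follows that $\nmF{H} \leq 2 \sqrt{n_r} \, \epsilon / \lambda$.
Since $\nmF{\Xh - X}^2 = \nmF{N}^2 + \nmF{H}^2$, this proves \eqref{eq:main}.
\end{proof}

\textbf{Remark:}
\begin{itemize}
\item The lower bound on $\nmF{E_\Omega \circ Z}$ in Step 1 is one half of
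the approximate isometry in \cite[Lemma 7]{BV20}, and Step 3 follows the
pattern of \cite{CP10}.
\item Step 2 is the main departure from \cite{BV20}.
In dual terms, it replaces the certificate
$\alpha^{-1} E_\Omega \circ (UV^\top)$ by
$Y = \alpha^{-1} E_\Omega \circ (U \Vt^\top)$, for which $U^\top Y = V^\top$
holds exactly.
There is then no error along $U$ to estimate.
That error is the source of the term $r \theta^2$ in \eqref{eq:BVcond}.
\end{itemize}

\section{Conclusions and Future Work}\label{sec:Conc}

We have derived the recovery theorem of Burnwal and Vidyasagar, in a
stronger form, from two applications of a single inequality for Hadamard
products.
The sampling fraction $\alpha$ enters the condition $\lambda > 0$ only because
$\nmF{C}$ is compared with $\nmN{D}$ through \eqref{eq:step1}.
It would be interesting to know whether small enough values of $\theta$ and
$\phi$ guarantee exact recovery for every $\alpha$, as is stated in
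\cite[Theorem 4.2]{BJ14}.
Our argument does not settle this.

\section*{Appendix}

This appendix records two misprints in the statement of
\cite[Theorem 7]{BV20}, in its arXiv version.
In our notation, that statement has $1 - \phi^2$ in place of
$( 1 - \phi )^2$ in \eqref{eq:BVcond}.
Also, in the definition of $c$, it multiplies by $\kappa$ under the square
root instead of dividing by $\kappa$.
The following facts show that Theorem \ref{thm:BV} is the intended statement.

\begin{enumerate}
\item The theorem is deduced from \cite[Lemma 8]{BV20}, which assumes
$k_3 < ( 1 - k_1 ) \sqrt{\alpha ( 1 - k_2 )}$ and sets
$c = 1 - k_1 - k_3 / \sqrt{\alpha ( 1 - k_2 )}$.
The values substituted there are $k_1 = \phi$, $k_2 = \theta + \phi$ and
$k_3 = \sqrt{r ( \theta^2 + \phi^2 )}$.
They give exactly \eqref{eq:BVcond} and \eqref{eq:BVconst}.
\item The thresholds $0.2575$ and $0.4850$ reported in
\cite[Section 3.2]{BV20} agree with \eqref{eq:BVcond} up to rounding.
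With $1 - \phi^2$ they would be about $0.167$ and $0.280$.
\item When the theorem is quoted and extended in \cite{LMSH23}, its hypothesis
is expressed through the quantity
$\phi + \sqrt{r ( \theta^2 + \phi^2 ) / \kappa}$, which is $1 - c$ with $c$
as in \eqref{eq:BVconst}.
\end{enumerate}

The statement obtained by reading the two misprints literally is not what is
proved in \cite{BV20}, and we make no claim about it.

\end{document}
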